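# Sequence-based Anytime Control: Limits of Buffer Reuse under Small Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quevedo and Gupta gave one stability condition for two anytime control algorithms. Algorithm A₁ erases its buffer at each new calculation, whereas A₂ keeps the entries that are not overwritten. We study how far this condition can be improved under small disturbances, for i.i.d. processor availability, Lyapunov functions that are norms, and policies that need not be continuous.

For a plant class that contains the linear plants, we find the exact worst-case conditions for stability in the mean. The known condition is optimal among buffer rules that always apply a new input at once. The condition for A₂ is strictly more restrictive whenever the two algorithms differ.

In that case, we also show that redesigning the policy does not always repair A₂. Consider Lipschitz plants of dimension $n$, with a sufficiently large fixed Lipschitz bound, that meet the disturbance-free stability condition. With the best memoryless, possibly randomized, policy that contracts the Euclidean norm, the worst-case relative disturbance margin of A₂ is of order $n^{-1/2}$, up to a factor $\sqrt{\log n}$. For a locally Lipschitz plant of dimension five, the margin is zero.

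## I. Introduction

An embedded controller often shares its processor with other tasks, and at some sampling instants it gets no processor time at all. Quevedo and Gupta [1] proposed to spend the spare time at other instants on a sequence of future inputs, which is stored in a buffer.

They gave two algorithms. In A₁, each new sequence replaces the whole buffer. In A₂, a short new sequence replaces only the leading entries, so the tail of an older sequence may still be applied. For disturbance-free plants, they proved that both are stochastically stable under the same condition. Since A₂ runs out of data less often, and did better in their simulations, one expects it to satisfy a weaker condition.

Quevedo, Ma and Gupta [2] extended the analysis of A₁ to Markovian availability, and treated disturbances when the policy is Lipschitz. Event-triggered versions appear in [3], [4], and Dang et al. [4, Remark 9] point out the lack of necessary conditions for them. Liu et al. [5, footnote 4] argue informally that a partly overwritten buffer is of little use.

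In networked control, Grüne et al. [6] and Findeisen et al. [7] obtain stability and robustness from *prediction consistency*: the inputs assumed in a prediction should be those that were applied. Black et al. [8] describe the jumps between incompatible plans that occur when a robot changes input sequences. These works identify the danger of mixing sequences. To our knowledge, its exact cost has not been determined, nor has it been settled whether a better policy removes it.

We answer both questions for i.i.d. availability and Lyapunov functions that are norms. As in [1], the policy is not assumed continuous; with a finite input set, for example, it usually cannot be.

1. **Exact conditions (Theorem 1).** Suppose the open-loop growth bound is also a Lipschitz constant of the plant, as it is for linear plants. We compute the exact worst-case gain of both algorithms. No buffer rule that applies new inputs at once improves on the condition of [1] for stability in the mean, and A₂ falls strictly short of it whenever it differs from A₁.
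2. **Achievable margins (Theorem 2).** For Lipschitz plants with the Euclidean norm, under the disturbance-free condition, a randomized policy lets A₂ tolerate nonanticipating relative disturbances of order $n^{-1/2}$. A rule that keeps the longer-lasting sequence has a margin independent of $n$.
3. **A limit for all policies (Theorem 3).** If A₂ differs from A₁, there are plants with a dimension-free Lipschitz constant on which relative disturbances of order $\sqrt{\log n/n}$ make A₂ diverge, for *every* memoryless policy that contracts the Euclidean norm. Without a global Lipschitz bound, arbitrarily small disturbances suffice in dimension five.

These results do not contradict the disturbance-free theorems of [1]. The mechanism also differs from the nonrobustness examples of Grimm et al. [9]. Our Lyapunov function is continuous and ordinary feedback is robust, so the fragility comes from the buffer.

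The scale $\sqrt n$ is familiar from random partitions of Euclidean space, and Lemma 2 adapts the construction of Charikar et al. [10]. Lemma 3 is an analogue on the torus of the agreement bound of Bogdanov and Mossel [11].

Sections II and III describe the model and the algorithms. Sections IV to VI prove the three theorems. Section VII evaluates the conditions numerically, and Section VIII concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for a general norm. We identify $\mathbb C^d$ with $\mathbb R^{2d}$, with real inner product $\langle\cdot,\cdot\rangle$. Further, $s^+=\max\{s,0\}$ and $1/0=\infty$. The lower density of a set of times is the limit inferior of its proportion in $\{0,\dots,K-1\}$.

## II. Problem Formulation

The plant is

$$x(k+1)=f(x(k),u(k))+w(k),\qquad k\ge0,\tag{1}$$

where $f$ is Borel, $x(0)\in\mathbb R^n$ is given, and the input lies in a set $\mathbb U$ containing $0$.

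**Assumption 1.** There are a norm, constants $0<\rho<1\le\alpha$, and a Borel map $\kappa:\mathbb R^n\to\mathbb U$ such that, for all $x$,

$$\|f(x,\kappa(x))\|\le\rho\|x\|,\qquad \|f(x,0)\|\le\alpha\|x\|.\tag{2}$$

These are the Lyapunov inequalities of [1] with $V=\|\cdot\|$. We call the plant *$L$-Lipschitz* if $\|f(x,u)-f(x',u)\|\le L\|x-x'\|$ for all $x,x',u$. A linear plant satisfying (2) is $\alpha$-Lipschitz.

A *policy* is a sequence of Borel maps $\kappa_t:\mathbb R^n\to\mathbb U$, possibly drawn at random. It is thus memoryless. It is *admissible* if, for some $\rho'<1$, we have $\|f(x,\kappa_t(x))\|\le\rho'\|x\|$ for all $x$ and $t$. Unless stated otherwise, $\kappa_t=\kappa$.

*Plan $s$* is the prediction started at time $s$:

$$\chi_s(s)=x(s),\qquad u_s(t)=\kappa_t(\chi_s(t)),\qquad \chi_s(t+1)=f(\chi_s(t),u_s(t)).$$

The processor computes its first $N(s)\in\{0,\dots,\Lambda\}$ inputs. We set $N(s)=0$ for $s<0$. Let $\mathcal F_k$ be generated by $N(t),\kappa_t,w(t)$ for $t<k$.

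**Assumption 2.** For each $k$, the variable $N(k)$, the map $\kappa_k$ and the past $\mathcal F_k$ are mutually independent. Moreover, $\Pr\{N(k)=l\}=p_l$, with $p_0<1$.

Disturbances may therefore depend on the past, but do not anticipate the future. Both assumptions are in force throughout.

**Definition 1.** The loop is *stable in the mean* if $\sum_k\mathbf E\|x(k)\|<\infty$.

This is the property that the proofs in [1] establish when $V$ is a norm. It implies stochastic stability as defined there, namely $\sum_k\mathbf E\,\varphi(|x(k)|)<\infty$ for some $\varphi\in\mathscr K_\infty$. Divergence with positive probability excludes both properties.

## III. Buffer Rules and Splices

### A. Algorithm Descriptions

A *buffer rule* chooses at each time $k$ an *age* $a(k)$ with $N(k-a(k))>a(k)$, and applies $u(k)=u_{k-a(k)}(k)$. Alternatively, it applies $u(k)=0$. We then write $a(k)=\infty$ and speak of a *miss*.

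A rule is *fresh* if $a(k)=0$ whenever $N(k)\ge1$. It is *blind* if $a(k)$ depends only on $N(0),\dots,N(k)$. We consider three blind rules.

- **A₁** uses the newest nonempty plan until its computed inputs run out.
- **A₂** uses the newest plan that has an input for time $k$. Thus $a(k)=\min\{j\ge0:N(k-j)>j\}$.
- **A₃** follows a single plan. It changes to plan $k$ if that plan is nonempty and lasts at least as long as the current one.

The first two are the algorithms of [1], and both are fresh. Rule A₃ is a prediction-consistent variant in the spirit of [6]. It is not fresh, and it needs to know $N(k)$ before $u(k)$ is applied. Both A₂ and A₃ miss only when every rule must.

A *splice* occurs at time $k$ if $1\le a(k)<\infty$ and $a(k-1)\ne a(k)-1$. In words, the rule enters a plan in its middle. Rules A₁ and A₃ never splice.

**Example 1.** Let $f(x,u)=x+u$. Choose $\kappa$ so that $f(x,\kappa(x))$ equals $\rho x$ for $x>\rho$ and $-\rho x$ otherwise. Let $x(0)=1$ and $(N(0),N(1),N(2))=(3,1,0)$.

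Plan 0 predicts the states $1,\rho,-\rho^2,\rho^3$. After a tiny disturbance $w(0)>0$, plan 1 leads to $x(2)\approx+\rho^2$ instead. Now A₁ misses, giving $x(3)\approx\rho^2$. Algorithm A₂ splices in $u_0(2)=\rho^2+\rho^3$, giving $x(3)\approx(2+\rho)\rho^2$. □

### B. Basic Properties

For A₁ and A₂, the events $\{a(k)=j\}$ and $\{a(k)=j,\text{ splice at }k\}$ depend only on $N(k-j),\dots,N(k)$. For $k\ge j$, denote their probabilities by $\mu_j$ and $\nu_j$. Put

$$P_j=\Pr\{N(k)>j\},\qquad \pi_j=\prod_{i<j}(1-P_i).$$

For A₁, we have $\mu_j=p_0^jP_j$ and $\nu_j=0$. For A₂, we have $\mu_j=\pi_jP_j$, and the event $\{a(k)=j,\ a(k-1)=j-1\}$ has probability $p_0\pi_{j-1}P_j$. The corresponding discounted sums are

$$m_1=\sum_{j\ge0}(p_0\rho)^jP_j,\qquad m_2=\sum_{j\ge0}\rho^j\pi_jP_j,\qquad c=\sum_{j\ge1}\rho^j(\pi_j-p_0\pi_{j-1})P_j .$$

The two algorithms differ with positive probability exactly when $c>0$. This means that $p_0p_{l'}p_l>0$ for some $l'\ge1$ and $l\ge l'+2$.

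Our conditions involve

$$\Gamma_1=\alpha-(\alpha-\rho)m_1,\qquad \Gamma_\star=\alpha-(\alpha-\rho)m_2,\qquad \Gamma_2=\Gamma_\star+2\alpha c.\tag{3}$$

The condition in Theorems 2 and 3 of [1] reads

$$p_0\alpha+\frac{(1-p_0)\rho(1-p_0\alpha)+(\alpha-\rho)\sum_{l\ge1}p_l(p_0\rho)^l}{1-p_0\rho}<1 .$$

Its left-hand side equals $\Gamma_1$, because $\sum_{l\ge1}p_l(p_0\rho)^l=1-p_0-(1-p_0\rho)m_1$.

## IV. Exact Stability Conditions

### A. A Scalar Comparison System

For $\beta\ge0$ and $v(0)\ge0$, consider

$$v(k+1)=\alpha v(k)-(\alpha-\rho)b(k)+\beta\,\mathbf 1\{\text{splice at }k\}\,b(k)+\omega(k).\tag{4}$$

Here $b(k)=\rho^{a(k)}v(k-a(k))$, with $b(k)=0$ at a miss. The input $\omega(k)\ge0$ is integrable and $\mathcal F_{k+1}$-measurable.

**Lemma 1.** Let $\Gamma=\Gamma_1$ for A₁ and $\Gamma=\Gamma_\star+\beta c$ for A₂. If $\Gamma<1$ or $v(0)>0$, then

$$\sum_k\mathbf E v(k)=\frac{v(0)+\sum_k\mathbf E\omega(k)}{(1-\Gamma)^+}.$$

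*Proof.* Let bars denote expectations, with $\bar v=0$ at negative times. Since $v(k-j)$ is independent of $N(k-j),\dots,N(k)$,

$$\bar v(k+1)=\alpha\bar v(k)+\sum_{j\ge0}\rho^j\big(\beta\nu_j-(\alpha-\rho)\mu_j\big)\bar v(k-j)+\bar\omega(k).$$

Define

$$\phi_j=\rho^j\Big[(\alpha-\rho)\Big(1-\sum_{i\le j}\mu_i\Big)+\beta\sum_{i\le j}\nu_i\Big]\ge0,\qquad h(k)=\bar v(k)-\sum_{j\ge0}\phi_j\bar v(k-1-j).$$

The recursion becomes $h(k+1)=\rho h(k)+\bar\omega(k)$, with $h(0)=v(0)$. Thus $\bar v$ solves a renewal equation with nonnegative forcing $h$ and nonnegative kernel $\phi$. Their total masses are

$$\frac{v(0)+\sum_k\bar\omega(k)}{1-\rho}\qquad\text{and}\qquad\frac{\Gamma-\rho}{1-\rho}.$$

The sum of $\bar v$ is the first mass times the geometric series in the second. ∎

Let $g(k)=\alpha$ at a miss and $g(k)=\rho$ otherwise, and put $\Pi(k)=\prod_{t<k}g(t)$. Under A₁ and A₂, no miss separates the origin of a plan from its use. Hence $\Pi$ solves (4) with $\beta=0$ and $\omega=0$. Since A₃ has the same misses as A₂,

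$$\sum_k\mathbf E\,\Pi(k)=\begin{cases}1/(1-\Gamma_1)^+&\text{for A}_1,\\ 1/(1-\Gamma_\star)^+&\text{for A}_2\text{ and A}_3.\end{cases}\tag{5}$$

When $w=0$, these rules give $\|x(k)\|\le\Pi(k)\|x(0)\|$. For $f=\alpha x+u$ and $\kappa(x)=(\rho-\alpha)x$, equality holds. So $\Gamma_\star<1$ is the exact disturbance-free condition for A₂. It could also be obtained by the return-time method of [2]. As expected, $\Gamma_\star<\Gamma_1$ when $c>0$. Disturbances reverse this ranking.

### B. Main Result

**Theorem 1.** Let $i\in\{1,2\}$.

(a) If the plant is $\alpha$-Lipschitz and $\Gamma_i<1$, then $\mathrm A_i$ gives

$$\sum_k\mathbf E\|x(k)\|\le\frac{\|x(0)\|+\sum_k\mathbf E\|w(k)\|}{1-\Gamma_i}.$$

(b) There are a linear plant and a discontinuous $\kappa$, satisfying (2) in the $\ell_1$ norm, with the following property. For every $\epsilon>0$, some initial state of norm $1+\epsilon$ and some deterministic disturbance with $\sum_k\|w(k)\|=\epsilon$ give

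$$\sum_k\mathbf E\|x(k)\|\ge\frac1{(1-\Gamma_i)^+}$$

under $\mathrm A_i$. Under every fresh rule, blind or not, the sum is at least $1/(1-\Gamma_1)^+$.

(c) If $p_0\alpha\le1$, then $\Gamma_2\ge\Gamma_1+\alpha c$.

*Proof.* Let $\hat x(k)=\chi_{k-a(k)}(k)$ be the state for which the applied input was computed, with $\hat x(k)=0$ at a miss. Put $\hat x^+(k)=f(\hat x(k),u(k))$.

(a) We may assume that the right-hand side is finite. In (4), take $\beta=2\alpha$, $\omega(k)=\|w(k)\|$ and $v(0)=\|x(0)\|$. Let $\bar e(k)=v(k)+b(k)$ at a splice, and $\bar e(k)=v(k)-b(k)$ otherwise. Then

$$v(k+1)=\alpha\bar e(k)+\rho b(k)+\omega(k).\tag{6}$$

We show by induction that

$$\|x(k)\|\le v(k),\qquad \|\hat x(k)\|\le b(k),\qquad \|x(k)-\hat x(k)\|\le\bar e(k).\tag{7}$$

The second bound follows from the first, at time $k-a(k)$, and from (2). The third is immediate if $a(k)\in\{0,\infty\}$. At a splice it is the triangle inequality.

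In the remaining case the previous plan continues, so $\hat x(k)=\hat x^+(k-1)$ and $b(k)=\rho b(k-1)$. By (6), $\bar e(k)=\alpha\bar e(k-1)+\omega(k-1)$, and the third bound follows from the Lipschitz property.

Finally, $\|x(k+1)\|\le\|\hat x^+(k)\|+\alpha\bar e(k)+\omega(k)\le v(k+1)$. This completes the induction, and Lemma 1 gives (a).

(b) Let $x=(z,y)\in\mathbb R^{\Lambda^2}\times\mathbb R$ and $f(x,u)=(\alpha z+u,0)$. Write the standard basis of $\mathbb R^{\Lambda^2}$ as $e_{l,j}$, with both indices taken modulo $\Lambda$. Let $Se_{l,j}=e_{l,j+1}$, and set

$$\kappa(z,y)=-\alpha z+\begin{cases}\rho Sz,&y=0,\\ \rho\|z\|\,e_{\lfloor\log_2|y|\rfloor,\,1},&y\ne0.\end{cases}$$

Take $\|z(0)\|=1$, $y(0)=\epsilon$ and $w(k)=(0,\epsilon2^{-k-1})$. Then $y(s)=\epsilon2^{-s}$. With $l_0=\lfloor\log_2\epsilon\rfloor$, we obtain

$$\chi_s(s+j)=\big(\rho^j\|z(s)\|\,e_{l_0-s,\,j},\ 0\big),\qquad 1\le j\le\Lambda.\tag{8}$$

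Consider any fresh rule. Before the first calculation, $z(k+1)=\alpha z(k)$. Now let $N(t)\ge1$, and follow the loop until the next calculation. All plans used in this period have origins in $(t-\Lambda,t]$, so their predictions (8) have pairwise disjoint supports. Moreover,

$$z(t+1)=\hat z^+(t),\qquad z(k+1)=\hat z^+(k)+\alpha\big(z(k)-\hat z(k)\big).$$

Hence $z(k)-\hat z(k)$ is a combination of predictions for times at most $k$, and its support is disjoint from that of $\hat z^+(k)$. Likewise, at a splice, $z(k)$ and $\hat z(k)$ have disjoint supports.

The $\ell_1$ norm is additive over disjoint supports. Every step of the induction for (7) is therefore an equality for $z$. Thus $\|z(k)\|=v(k)$, with $v(0)=1$, $\beta=2\alpha$ and $\omega=0$. Lemma 1 gives the claim for $\mathrm A_i$.

For a general fresh rule, suppose it leaves plan $t$ after $l\le N(t)$ steps. The prediction $\chi_t(t+l)$ is then never subtracted. Until the next calculation,

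$$\|z(t+j)\|\ge\alpha^{j-l}\rho^l\|z(t)\|,\qquad j\ge l.$$

This factor is at least the one produced by A₁. By induction over the calculation times, $\|z(k)\|$ is at least its value under A₁ on every sample path.

(c) If the newest nonempty plan covers time $k$, both algorithms use it. Otherwise A₁ misses. If A₂ then uses an older plan, it spliced that plan in at some time $k-j$, and $N=0$ at the following $j$ steps. Hence $m_2-m_1\le c\sum_j(p_0\rho)^j$, and

$$\Gamma_2-\Gamma_1\ge2\alpha c-\frac{\alpha-\rho}{1-p_0\rho}\,c\ge\alpha c .\qquad∎$$

Since $m_1\le(1-p_0)/(1-p_0\rho)$, the boundary $\Gamma_1=1$ lies in the region $p_0\alpha\le1$. So, if $c>0$, the exact condition for A₂ is strictly more restrictive than that for A₁. By (3), a splice costs $2\alpha$, whereas an avoided miss saves only $\alpha-\rho$.

**Remark 1.** The failure is not confined to expectations. In example (b) under A₂, equation (6) gives $v(k+1)\ge\rho v(k)$ at every step. Take $l'\ge1$ and $l\ge l'+2$. The availability pattern $l,l'$, followed by $l'$ zeros, ends in a splice with $b(k)=v(k)$. That step multiplies $v$ by $2\alpha+\rho\ge3\rho$.

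The pattern has frequency $q=p_lp_{l'}p_0^{l'}$, so the state diverges almost surely if $\rho>3^{-q}$. This includes $\alpha=1$, where the condition of [1] holds for every $\rho<1$. □

## V. Achievable Disturbance Margins

The policy in Theorem 1(b) was chosen to be unfavorable. We now let the designer choose it. From here on, the norm is Euclidean. A disturbance has *level* $\epsilon$ if

$$|w(k)|\le\epsilon\,|f(x(k),u(k))|\qquad\text{for all }k.$$

To make overlapping plans agree, we round the state at random before evaluating $\kappa$.

**Lemma 2.** For $0<\delta<1$, there is a random map $Q:\mathbb R^n\to\mathbb R^n$ with $|Q(x)-x|\le2\delta|x|$ and

$$|x|\Pr\{Q(x)\ne Q(x')\}\le\frac{6\sqrt n}{\delta}\,|x-x'|\qquad\text{whenever }|x|\ge|x'|.$$

*Proof.* Round $\log|x|$ down to a grid of mesh $\delta$ with a uniform random offset. Following [10], draw i.i.d. uniform centers in the ball of radius 2, and replace $x/|x|$ by the first center within distance $\delta$. Let $Q(x)$ be that center times the rounded radius, with $Q(0)=0$. The first bound follows.

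For the second, we may assume that $x\ne0$ and $|x-x'|\le|x|/2$. The two log-radii, and also the two directions, then differ by at most $h=2|x-x'|/|x|$. The rounded radii differ with probability at most $h/\delta$.

The centers differ only if the first center in the union of the two $\delta$-balls falls in their symmetric difference. With $\Omega_n$ the volume of the unit ball, this has probability at most $2h\Omega_{n-1}/(\delta\Omega_n)\le2\sqrt n\,h/\delta$. ∎

**Theorem 2.** Suppose the plant is $L$-Lipschitz and $\Gamma_\star<1$. There is $\epsilon_0>0$, depending only on $\alpha,\rho,L$ and the distribution of $N$, such that the following hold.

(a) Rule A₃ is stable in the mean for all disturbances of level $\epsilon_0$. So is A₁, if $\Gamma_1<1$.

(b) With a suitable randomized admissible policy, A₂ is stable in the mean for all disturbances of level $\epsilon_0/\sqrt n$.

*Proof.* The constants $C,C_1$ below depend only on the stated data. Let the level be $\epsilon\le1/2$, so that $|w(k)|\le2\epsilon|x(k+1)|$.

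In (a), put $\rho'=\rho$. In (b), use $\kappa_t=\kappa\circ Q_t$, with independent copies $Q_t$ of $Q$. This policy contracts by the factor $\rho'=\rho+2\delta(L+1)$. Fix $\delta$ so small that $\rho'<1$ and that $\Gamma_\star<1$ still holds at $\rho'$. Let $\Gamma<1$ be the value of $\Gamma_\star$ at $\rho'$, or of $\Gamma_1$ in the case of A₁. Define $g(k)$ using $\rho'$.

Let $e(k)=|x(k)-\hat x(k)|$, except that $e(k)=0$ at a miss. Then

$$|x(k+1)|\le g(k)|x(k)|+\eta(k),\qquad \eta(k)=(L+1)e(k)+|w(k)|.$$

Emptying the buffer at time $t+1$ can only add misses, and it makes the later factors $g$ independent of $\eta(t)$. Unrolling the inequality and using (5) therefore gives

$$X_K:=\sum_{k\le K}\mathbf E|x(k)|\le\frac{|x(0)|+\sum_{k<K}\mathbf E\eta(k)}{1-\Gamma}.\tag{9}$$

Each $X_K$ is finite, since $|x(k+1)|\le C\max_{j\le k}|x(j)|$.

(a) Without splices, $e(k)\le\sum_{j=1}^{\Lambda}L^{j-1}|w(k-j)|$, where $w=0$ at negative times. Thus $\sum_{k<K}\mathbf E\eta(k)\le C\epsilon X_K$. For small $\epsilon$, inequality (9) bounds $X_K$ uniformly in $K$.

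(b) Fix $s$, and let $Y(t)=\{\chi_{s'}(t):s\le s'\le t\}$, with plans continued beyond their computed lengths. This set contains $x(t)$ and is $\mathcal F_t$-measurable. Let $D(t)$ be its diameter and $M(t)$ its largest norm.

Suppose A₂ uses plan $s$ at time $k$. At each $t\in[s,k]$ it then uses a plan with origin in $[s,t]$. Hence $M(t+1)\le CM(t)$ and $|w(t)|\le C\epsilon M(t)$. If $Q_t$ is constant on $Y(t)$, all these plans prescribe the same input, and

$$D(t+1)\le LD(t)+|w(t)|.\tag{10}$$

Since $k-s<\Lambda$, we have $D(t)\le C_1\epsilon|x(s)|$ up to and including the first $t\le k$ at which $Q_t$ is not constant on $Y(t)$. If there is such a $t<k$, then $e(k)\le2M(k)\le C_1M(t)$. Otherwise $e(k)\le D(k)\le C_1\epsilon|x(s)|$. Therefore

$$e(k)\mathbf 1\{a(k)=k-s\}\le C_1\epsilon|x(s)|+C_1\sum_{t=s}^{k-1}M(t)\,\mathbf 1\{D(t)\le C_1\epsilon|x(s)|,\ Q_t\text{ not constant on }Y(t)\}.$$

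Condition on $\mathcal F_t$, and apply Lemma 2 to a point of largest norm in $Y(t)$ paired with each other point. Each summand then has expectation at most $C\sqrt n\,\epsilon\,\mathbf E|x(s)|$. Thus $\sum_{k<K}\mathbf E\eta(k)\le C\sqrt n\,\epsilon X_K$, and (9) finishes the proof. ∎

**Remark 2.** If $f$ is Lipschitz in both arguments and $\kappa$ is Lipschitz, then (10) always holds without rounding, with a larger constant. The margin of A₂ is then dimension-free. The difficulty concerns plants that require a discrete choice between plans. □

## VI. A Limit for All Admissible Policies

### A. Plant Model

We build a plant whose input must point roughly along part of the state at even times, and must be repeated at odd times.

For $\theta\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, let $\Phi(\theta)=d^{-1/2}(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_d})$. Let $\mathcal N$ be a maximal subset of $\Phi(\mathbb T^d)$ whose distinct elements have inner product at most $3/4$. This set is finite, and every $\Phi(\theta)$ has inner product above $3/4$ with one of its elements. Fix $u^\circ\in\mathcal N$, and let $\mathbb U=\mathcal N\cup\{0\}$.

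The state is $x=(z,y,h)\in\mathbb C^d\times\mathbb C^d\times\mathbb R$. For $u\in\mathcal N$, the map

$$R_u(z,y,h)=(z,\ hu,\ |y|)$$

is norm-preserving, positively homogeneous and 1-Lipschitz. For $|x|=1$, define

$$J(x,u)=\langle2hz+\sqrt2\,y,\ u\rangle,\qquad \Delta(x,u)=\max_{u'\in\mathcal N}J(x,u')-J(x,u),$$

and the penalty $\psi(x,u)=\min\{1,(8\Delta(x,u)-1)^+\}$. Extend $\psi$ to be constant along rays. The plant is

$$f(x,u)=\big(\rho+G(|x|)\,\psi(x,u)\big)R_ux\quad(u\in\mathcal N),\qquad f(x,0)=\alpha R_{u^\circ}x,\tag{11}$$

with $f(0,u)=0$. Either $G\ge1$ is a constant, or $G(r)=1+r$.

Assumption 1 holds with $\kappa(x)$ the first maximizer of $J(x/|x|,\cdot)$. On the unit sphere, $J$ is 5-Lipschitz in $x$, so $\Delta$ is 10-Lipschitz and $\psi$ is 80-Lipschitz. For constant $G$, the plant is therefore $(\alpha+161G)$-Lipschitz, for every $d$. For $G(r)=1+r$, it is locally Lipschitz.

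Let $0<\sigma\le1/2$. Let $\zeta(k),\xi_1(k),\dots,\xi_d(k)$ be i.i.d. uniform on $[-\sigma,\sigma]$, independent of $N$ and of the policy. We use

$$w(k)=(W(k)-I)f(x(k),u(k)),\qquad W(k)(z,y,h)=(1+\zeta(k))\,(e^{\mathrm i\xi(k)}z,\ y,\ h),\tag{12}$$

where the rotation acts coordinatewise. This disturbance has level $2\sigma$.

Start from $x(0)=r(0)(\Phi(0),0,1)/\sqrt2$, with $r(0)>0$. Then

$$x(k)=\frac{r(k)}{\sqrt2}\times\begin{cases}(\Phi(\theta(k)),\ 0,\ 1),&k\text{ even},\\ (\Phi(\theta(k)),\ \bar u(k-1),\ 0),&k\text{ odd}.\end{cases}$$

Here $r(k)=|x(k)|$ and $\theta(k+1)=\theta(k)+\xi(k)$. The stored input $\bar u(k)$ equals $u(k)$, or $u^\circ$ if $u(k)=0$. Write $\psi(k)$ for the penalty at time $k$, with $\psi(k)=0$ at a miss.

### B. Agreement of Two Plans

Fix a blind rule and an admissible policy. Condition on the sequence $N$ and on the policy's randomness, so that all ages are deterministic. Let $\mathcal G_t$ be generated by $W(0),\dots,W(t-1)$.

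At a nonzero state, an admissible policy returns neither $0$ nor an input with $\psi=1$. At even times, $J=\langle\Phi(\theta),u\rangle$. The chosen input $u$ must therefore satisfy

$$\theta\in\mathcal C_u:=\{\theta:\langle\Phi(\theta),u\rangle>1/2\}.$$

At odd times, $J=\langle\bar u,u\rangle$. Every input other than the stored one then has $\psi=1$, so the policy repeats the stored input. This step has gain $\rho$ and erases $y$.

Consequently, for even $t\ge s$,

$$u_s(t)=u_s(t+1)=\ell_{s,t}(\theta(s),r(s)),$$

where the maps $\ell_{s,t}$ are Borel and satisfy $\theta\in\mathcal C_{\ell_{s,t}(\theta,r)}$ for all $\theta$ and $r>0$.

Suppose plan $s$ is spliced in at an odd time $k$. Then $\psi(k)=1$, unless

$$\ell_{s,k-1}(\theta(s),r(s))=\ell_{s',k-1}(\theta(s'),r(s')),\tag{13}$$

where $s'\ne s$ is the plan used at time $k-1$. Both origins lie in $[k-\Lambda,k-1]$. If time $k-1$ was a miss, the right-hand side is replaced by $u^\circ$. The next two lemmas bound the probability of such an agreement.

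**Lemma 3.** Let $\theta$ be uniform on $\mathbb T^d$. Let $\xi$ be independent of $\theta$, with i.i.d. symmetric coordinates and $\mathbf E\cos\xi_1=1-\gamma$. If $\ell,\ell':\mathbb T^d\to\mathcal N$ are Borel and $\vartheta\in\mathcal C_{\ell(\vartheta)}\cap\mathcal C_{\ell'(\vartheta)}$ for every $\vartheta$, then

$$\Pr\{\ell(\theta)=\ell'(\theta+\xi)\}\le e^{-\gamma d/32}.$$

*Proof.* For $u=\Phi(\phi)$, put $H_u(\theta)=\exp\big(\tfrac18\sum_i\cos(\theta_i-\phi_i)\big)$. Given $\theta$, the increment

$$Z_i=\cos(\theta_i+\xi_i-\phi_i)-\cos(\theta_i-\phi_i)$$

has mean $-\gamma\cos(\theta_i-\phi_i)$. Its second moment is at most $\mathbf E|e^{\mathrm i\xi_i}-1|^2=2\gamma$.

Write $\theta'=\theta+\xi$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we obtain for $\theta\in\mathcal C_u$

$$\mathbf E\Big\{\frac{H_u(\theta')}{H_u(\theta)}\,\Big|\,\theta\Big\}\le\exp\Big(-\frac{\gamma d}{16}+\frac{\gamma d}{32}\Big).$$

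The pair $(\theta,\theta')$ is exchangeable, so the same bound holds with the roles reversed. By the inequality of arithmetic and geometric means,

$$2\cdot\mathbf 1\{\ell(\theta)=u=\ell'(\theta')\}\le\mathbf 1\{\ell(\theta)=u\}\frac{H_u(\theta')}{H_u(\theta)}+\mathbf 1\{\ell'(\theta')=u\}\frac{H_u(\theta)}{H_u(\theta')}.$$

Take expectations and sum over $u$. ∎

**Lemma 4.** Let $k$ be an odd splice time, $T\ge2$, and $t=k-\Lambda-T\ge0$. Replace $r(s)$ and $r(s')$ in (13) by fixed positive numbers. Given $\mathcal G_t$, the resulting event has probability at most

$$B=\exp\Big(4d\sigma^{-2}e^{-(T-2)\sigma^2/7}-\frac{\sigma^2d}{224}\Big).$$

*Proof.* For $j\ge1$, the $j$th Fourier coefficient of one angular increment is $\sin(j\sigma)/(j\sigma)$. Its modulus is at most $1/(j\sigma)$, and also at most $\sin\sigma/\sigma\le1-\sigma^2/7$.

After $T$ or more increments, each coordinate therefore has density at most $1+4\sigma^{-2}e^{-(T-2)\sigma^2/7}$ relative to the uniform law. The first term in the exponent of $B$ thus bounds the cost of treating the earlier angle in (13) as uniform.

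The two angles differ by an independent sum of at least one increment, for which $\gamma\ge\sigma^2/7$. Lemma 3 gives the second term.

If time $k-1$ was a miss, agreement requires $\theta(s)\in\mathcal C_{u^\circ}$. By Hoeffding's inequality, this set has measure at most $e^{-d/8}$, which is smaller still. ∎

### C. Main Results

Call a rule *persistently splicing* if, for some constant $q>0$, its odd splice times almost surely have lower density at least $q$. By the strong law of large numbers, A₂ is such a rule whenever $c>0$, with $q=\frac12\sum_j\nu_j$.

**Theorem 3.** Fix $\alpha$, $\rho$, the distribution of $N$, and a blind, persistently splicing rule.

(a) There is $L$ such that, for all large $n$, some $L$-Lipschitz plant on $\mathbb R^n$ satisfies Assumption 1 in the Euclidean norm and has the following property. For some initial state and a disturbance (12) of level $O(\sqrt{\log n/n})$, every admissible policy gives $|x(k)|\to\infty$ almost surely.

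(b) Consider the plant (11) on $\mathbb R^5$, with $d=1$ and $G(r)=1+r$. For every $\sigma\in(0,1/2]$ and every admissible policy, the disturbance (12) gives

$$\Pr\{|x(k)|\to\infty\}\longrightarrow1\qquad\text{as }r(0)\to\infty.$$

(c) On the plant in (b), with the policy $\kappa$, rule A₁ is stable in the mean for all disturbances of sufficiently small level, provided $\Gamma_1<1$. The same holds for A₃, provided $\Gamma_\star<1$.

*Proof.* A policy can influence the radius and use it to remember the angle, so Lemma 4 does not apply directly. Parts (a) and (b) deal with this in different ways.

(a) Take $d=\lfloor(n-1)/4\rfloor$, and map any unused coordinates to zero. Set

$$G=(4/\rho)^{2/q},\qquad \sigma^2=900\,\frac{\log d}{d},\qquad T=d.$$

For large $d$, we have $B\le2d^{-4}$. Let $k$ and $t$ be as in Lemma 4.

Each step changes $\log r$ by a bounded amount. Hence $\log r(s)$ and $\log r(s')$ lie in a $\mathcal G_t$-measurable interval $\mathcal I$ of length $O(d)$.

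Condition on $\mathcal G_t$ and on all the $\xi$'s. For $j>t$, the variable $\log r(j)$ is $\log(1+\zeta(j-1))$ plus a function of earlier $\zeta$'s. The first term has density at most $1/\sigma$. The pair of log-radii therefore has joint density at most $\sigma^{-2}$ on $\mathcal I^2$.

Bound this density by $\sigma^{-2}$, average over the $\xi$'s, and apply Lemma 4 at each point of $\mathcal I^2$. For large $d$,

$$\Pr\{\psi(k)\ne1\mid\mathcal G_t\}\le\sigma^{-2}|\mathcal I|^2B=O(1/d)\le\tfrac12 .$$

If time $k-1$ was a miss, only one radius is involved, and the same bound holds.

Split the odd splice times into residue classes modulo $T+\Lambda$. In each class, apply the strong law for bounded martingale differences. Almost surely, the times with $\psi(k)=1$ have lower density at least $q/2$.

Every step multiplies $r$ by at least $\rho/2$, and these steps multiply it by at least $G\rho/2$. Thus

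$$\liminf_{k\to\infty}\frac{\log r(k)}k\ge\log\frac\rho2+\frac q2\log G=\log2 .$$

The Lipschitz constant $L=\alpha+161G$ does not depend on $n$.

(b) Choose $T$ so large that $B\le1-2\eta$ for some $\eta>0$. Consider a window $(t,k]$ as in Lemma 4.

If $\psi(j)=0$ throughout the window, then (13) holds, and the radii equal those obtained by setting these penalties to zero. The latter radii depend only on $\mathcal G_t$ and the $\zeta$'s. Conditioning on these and applying Lemma 4, we find that this event has probability at most $1-2\eta$ given $\mathcal G_t$.

A value $\psi(j)\in(0,\psi_0)$, with $\psi_0<1$, can occur only at an even time. It confines $\theta(j)$ to the set of angles at which some input has such a penalty. Since $\mathcal N$ is finite, this set decreases to the empty set as $\psi_0\downarrow0$. The conditional density of $\theta(j)$ is at most $\pi/\sigma$ relative to the uniform law.

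We can therefore fix $\psi_0>0$ such that

$$\Pr\{\psi(j)\ge\psi_0\text{ for some }j\in(t,k]\mid\mathcal G_t\}\ge\eta.\tag{14}$$

The constants do not depend on the policy or on $r(0)$.

Select disjoint windows greedily. Their endpoints have lower density at least $q/(T+\Lambda)$. By (14) and Azuma's inequality, the probability that fewer than $\eta i/2$ of the first $i$ windows contain such a step is at most $e^{-\eta^2i/8}$.

Put $\tau=\eta q/(4(T+\Lambda))$, and let $\epsilon'>0$. Summing these probabilities gives a $K_0$, independent of the policy and of $r(0)$, with the following property. With probability at least $1-\epsilon'$, for all $K$, at least $\tau(K-K_0)$ of the first $K$ steps have $\psi\ge\psi_0$.

Let $r_*=\psi_0^{-1}(4/\rho)^{1/\tau}$. On this event, if $r(j)\ge r_*$ for all $j<K$, then

$$r(K)\ge r(0)\,(\rho/2)^K(4/\rho)^{K-K_0}=r(0)\,2^K(\rho/4)^{K_0}.$$

If $r(0)\ge r_*(4/\rho)^{K_0}$, induction gives $r(K)\ge2^Kr_*$ for all $K$. Dominated convergence removes the conditioning on $N$ and the policy.

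(c) Let the level be $\epsilon\le1/(160\Lambda)$. Without splices, the directions of $x$ and of its prediction pass through the same 1-Lipschitz maps $R_u$. Each disturbance moves the former by at most $2\epsilon$.

Hence $\Delta\le20\Lambda\epsilon\le1/8$ whenever a planned input is applied, and no penalty occurs. This gives $|x(k)|\le(1+\epsilon)^k\Pi(k)|x(0)|$. Apply (5) with $(1+\epsilon)\alpha$ and $(1+\epsilon)\rho$, and take $\epsilon$ small. ∎

Theorems 2(b) and 3(a) nearly match. If $c>0$, $\Gamma_\star<1$ and $L$ is large enough, the best level that A₂ can guarantee over $L$-Lipschitz plants lies between constant multiples of $n^{-1/2}$ and $(\log n/n)^{1/2}$. The obstruction is present however small $p_0>0$ is, although the required $L$ grows as splices become rarer.

## VII. Numerical Examples

We take the processor model used for the buffer-size study in [1], with $p_0=\dots=p_3=0.23$ and $p_4=0.08$. The table lists the critical values of $\alpha$ for $\alpha$-Lipschitz plants, evaluated from (3). The unbuffered column uses the condition $p_0\alpha+(1-p_0)\rho<1$ of [1].

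| $\rho$ | No buffer | A₁ ($\Gamma_1=1$) | A₂ with $w=0$ ($\Gamma_\star=1$) | A₂ with disturbances ($\Gamma_2=1$) |
|---|---|---|---|---|
| 0.50 | 2.674 | 3.555 | 3.645 | 3.446 |
| 0.90 | 1.335 | 1.859 | 2.044 | 1.493 |
| 0.95 | 1.167 | 1.469 | 1.596 | 1.087 |
| 0.99 | 1.033 | 1.101 | 1.134 | none with $\alpha\ge1$ |

Without disturbances, A₂ is best in every row. With arbitrarily small disturbances, its worst-case guarantee is always below that of A₁. In the last two rows it is also below that of the unbuffered controller.

## VIII. Conclusions

For $\alpha$-Lipschitz plants with arbitrarily small disturbances, the condition of [1] is the best worst-case condition for stability in the mean among fresh buffer rules. Keeping the tail of an overwritten sequence improves the disturbance-free condition but strictly worsens the robust one. On some nonlinear plants, no admissible memoryless policy removes this fragility.

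The factor $\sqrt{\log n}$ between Theorems 2 and 3 remains open. Theorem 3 does not cover rules that inspect the buffer contents, solvers that are warm-started from the previous plan, or policies built on a different Lyapunov function. These are natural ways to seek both fresh inputs and long buffer coverage.
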